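# Elicitation and Local Identification of Vector-Valued Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

A property of a distribution is elicitable if it minimizes an expected score, and identifiable if it solves a system of estimating equations. For continuous, non-degenerate, real-valued properties the two notions coincide. We study their relation in all dimensions, without differentiability assumptions. Our main result is that elicitation corresponds to *local* identification. If the optimal actions of a decision problem are locally described by $m$ equations and no fewer, then the least dimension in which continuous elicitable properties solve the problem to arbitrary accuracy lies between $m$ and $2m+1$. The factor 2 is sharp. Hence every continuous $k$-dimensional summary that suffices for a decision can be replaced, with arbitrarily small regret, by a risk minimizer with $2k+1$ outputs. Global identification behaves differently. It holds for every continuous open property with convex level sets, but there is a Lipschitz elicitable property in the plane that is not a function of any identifiable property. We also give losses whose continuous surrogates have exponentially smaller dimension than all convex ones.

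**Keywords:** Elicitation, identification function, elicitation complexity, surrogate loss, prediction dimension.

## 1. Introduction

A vector-valued property summarizes a distribution by finitely many numbers, such as its first $k$ moments or a list of quantiles. It is elicitable if it minimizes the expectation of a scoring function, and it can then be targeted by empirical risk minimization (ERM). Usually the summary serves a decision: a learner predicts $k$ numbers, and a link function turns them into a label, a ranking or a set. This raises a basic question about ERM. How many outputs does it need for a given decision problem? Some regularity must be imposed, since one real number can encode a whole distribution. We require only that the outputs depend continuously on the distribution.

The case of one output is well understood. Building on Osband (1985), Lambert et al. (2008) and Lambert (2012), Steinwart et al. (2014) proved that three conditions are equivalent for continuous, strictly locally non-constant, real-valued properties: convexity of the level sets, identifiability and elicitability. With several outputs, identifiability no longer implies elicitability (Frongillo and Kash, 2015; Fissler and Hoga, 2024), and the gap in dimension can be unbounded (Jia, 2026). Identifiability itself is usually assumed, both in the description of scoring functions (Fissler and Ziegel, 2016) and in the theory of elicitation complexity (Frongillo et al., 2016; Frongillo and Kash, 2021). For convex surrogate losses, Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) proved lower bounds on the dimension. Finocchiaro et al. (2026) constructed one-dimensional Lipschitz properties for strongly orderable discrete problems.

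We make three contributions. First, we determine the number of outputs up to a sharp factor of two, for every bounded compact decision problem and on the general outcome spaces of Steinwart et al. (2014). For generic finite problems we also obtain an exact topological criterion in a range of dimensions. Second, we extend the equivalence of convex level sets and identifiability to every dimension. Third, we show that continuous ERM is strictly more powerful than both estimating equations and convex ERM. No function of its dimension bounds theirs.

Section 2 states the main result and explains its proof. Section 3 treats global identification, and §4 constructs low-dimensional scoring functions. In §5 we solve classification with a reject option exactly, and §6 contains the separations. The remaining proofs are in Appendices A–D.

## 2. Informal Description of the Main Result and its Proof

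Let $(Y,\mathcal A,\mu)$ be a probability space with separable $L_1(\mu)$. We write $\mathcal P$ for the distributions with bounded $\mu$-density, and $\mathcal P^\circ$ for those whose density is also bounded away from zero. Distributions are identified with their densities. A *property* is a map $T:\mathcal P\to\mathbb R^k$, and continuity refers to total variation.

**Definition 1** *A property $T$ is* elicitable *if there is an $S:\operatorname{im}T\times Y\to\mathbb R$ such that, for all $P\in\mathcal P$, the value $T(P)$ is the unique minimizer of $t\mapsto\mathbb E_PS(t,\cdot)$. It is* identifiable with $m$ equations *if there is a $V:\operatorname{im}T\times Y\to\mathbb R^m$ such that, for all $t\in\operatorname{im}T$ and $P\in\mathcal P$,*
$$\mathbb E_PV(t,\cdot)=0\iff T(P)=t. \tag{1}$$

A *decision problem* is a bounded loss $\ell:A\times Y\to\mathbb R$ for which $\{\ell(a,\cdot):a\in A\}$ is weakly compact in $L_2(\mu)$. This holds if $A$ is finite, and more generally if $A$ is compact and all risks are continuous in $a$. We write
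$$\ell(a,P):=\mathbb E_P\ell(a,\cdot),\qquad G(P):=\min_{a\in A}\ell(a,P),\qquad \operatorname{reg}(a,P):=\ell(a,P)-G(P),$$
and $\operatorname{opt}(P)$ for the set of actions with regret zero.

**Definition 2** *A property $T$ is* $\delta$-sufficient *for $\ell$ if some link $\psi:\operatorname{im}T\to A$ satisfies $\operatorname{reg}(\psi(T(P)),P)\le\delta$ for all $P$. Let $\operatorname{cont}(\ell)$ be the least $k$ such that for every $\delta>0$ there is a continuous $\delta$-sufficient property with values in $\mathbb R^k$. Define $\operatorname{elic}(\ell)$ in the same way, using continuous elicitable properties.*

The dimension must not depend on $\delta$, and the link is arbitrary. The next notion keeps one implication of (1), and only near a given distribution.

**Definition 3** *The loss $\ell$ is* locally identifiable with $m$ equations *if for every $P\in\mathcal P^\circ$ there are $\rho>0$ and $V\in L_1(\mu;\mathbb R^m)$ with $\mathbb E_PV=0$ such that, for all $Q\in\mathcal P$,*
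$$\|Q-P\|_\infty\le\rho\ \text{ and }\ \mathbb E_QV=0\quad\Longrightarrow\quad \operatorname{opt}(P)\subset\operatorname{opt}(Q).$$
*We write $\operatorname{loc}(\ell)$ for the least such $m$.*

All three numbers may be infinite. Our main result reads as follows.

**Theorem 4** *Every decision problem satisfies*
$$\operatorname{loc}(\ell)\ \le\ \operatorname{cont}(\ell)\ \le\ \operatorname{elic}(\ell)\ \le\ 2\operatorname{loc}(\ell)+1 .$$
*For every $m\ge1$ there is a finite problem with $\operatorname{loc}(\ell)=m$ and $\operatorname{cont}(\ell)=\operatorname{elic}(\ell)=2m$.*

The lower bound comes from the Borsuk–Ulam theorem, as in the theory of nonlinear widths (DeVore et al., 1989). Every $(k+1)$-dimensional space of perturbations contains a $u\ne0$ for which a continuous $k$-dimensional property cannot tell $P+u$ from $P-u$. One action must then serve the whole segment between them.

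For the upper bound we let the learner report a randomized action, and add a small strictly convex penalty. The optimal report is now unique and continuous, but it lies in a function space. The main step is to show that the reports that actually occur are covered by countably many $m$-dimensional Lipschitz pieces. A generic linear map into $\mathbb R^{2m+1}$ is injective on such a set, and so relabels the reports without loss.

The set of reports may branch, and this matters. In §3 we show that an open property has level sets given by global equations. In §6 we show that reports forming a star in the plane already escape every finite system of equations.

## 3. From Convex Level Sets to Identification Functions

For $T:\mathcal P\to\mathbb R^k$, let $\Theta$ denote the interior of $\operatorname{im}T$.

**Definition 5** *The property $T$ is* open *if, whenever $T(P)\in\Theta$, it maps every $L_\infty$-neighbourhood of $P$ in $\mathcal P$ onto a neighbourhood of $T(P)$.*

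For continuous real-valued properties, this is exactly the strict local non-constancy of Steinwart et al. (2014).

**Theorem 6** *Let $T:\mathcal P\to\mathbb R^k$ be continuous and open. Then the following are equivalent:*

*i) The level set $\{T=t\}$ is convex for every $t\in\Theta$.*

*ii) For every $t\in\Theta$ there is a bounded measurable $V(t,\cdot):Y\to\mathbb R^k$ satisfying (1) for all $P\in\mathcal P$.*

*In particular, ii) holds if $T$ is elicitable.*

No regularity of the scoring function is needed. In one dimension, the known proof separates $\{T<t\}$ from $\{T>t\}$ by a hyperplane. A level set of higher codimension has no two sides. We use instead a small sphere that winds around it, and slide this sphere along lines.

## 4. Existence of Low-Dimensional Scoring Functions

The inequalities of Theorem 4 follow from the next two results.

**Theorem 7** *If for every $\delta>0$ some continuous property with values in $\mathbb R^k$ is $\delta$-sufficient for $\ell$, then $\ell$ is locally identifiable with $k$ equations.*

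**Theorem 8** *Let $\ell$ be locally identifiable with $m$ equations. Then for every $\delta>0$ there is a $\delta$-sufficient property $T:\mathcal P\to\mathbb R^{2m+1}$ that is $\frac12$-Hölder continuous and is elicited by a bounded non-negative scoring function.*

**Corollary 9** *If a continuous $k$-dimensional property determines an optimal action, then $\operatorname{elic}(\ell)\le2k+1$.*

The given property need not be elicitable or identifiable, and its level sets need not be convex.

For the rest of this section let $Y$ and $A$ be finite, and let $\mu$ be uniform. Define the *tie rank*
$$\operatorname{rk}(P):=\dim\operatorname{aff}\{\ell(a,\cdot):a\in\operatorname{opt}(P)\}.$$
Near $P$, the actions in $\operatorname{opt}(P)$ all remain optimal exactly when their risks remain equal. Hence
$$\operatorname{loc}(\ell)=\max_{P\in\mathcal P^\circ}\operatorname{rk}(P).$$
This is the feasible subspace bound of Ramaswamy and Agarwal (2016), evaluated at distributions of full support. They proved it as a lower bound for convex surrogates. By Theorem 4 it is, up to the factor two, the true dimension for continuous ones.

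In the finite case we can also achieve $\delta=0$, with a surrogate defined on the whole space.

**Theorem 10** *Let $\mathcal Q\subset\mathcal P$ be a polytope on which $\operatorname{rk}\le m$. Then there are a Lipschitz surrogate $S:\mathbb R^{2m+1}\times Y\to[0,\infty)$, a link $\psi:\mathbb R^{2m+1}\to A$ and a constant $C$ such that:*

*i) For $P\in\mathcal Q$ the risk $S(t,P):=\mathbb E_PS(t,\cdot)$ has a unique global minimizer $T(P)$ and no other local minimizer. The map $T$ is Lipschitz.*

*ii) For all $t$ and all $P\in\mathcal Q$ we have $\operatorname{reg}(\psi(t),P)^2\le C\,\big(S(t,P)-S(T(P),P)\big)$.*

One may take $m=\operatorname{loc}(\ell)$ on every polytope inside $\mathcal P^\circ$. The construction compresses the sparsemax map of Martins and Astudillo (2016). Linear compression of sparse predictions was used earlier by Hsu et al. (2009).

Call $\ell$ *simple* if $\mathcal K:=\{\operatorname{opt}(P):P\in\mathcal P\}$ is a simplicial complex, that is, closed under passing to non-empty subsets. Almost every loss matrix is simple. Indeed, generically the loss vectors in $\operatorname{opt}(P)$ are affinely independent on the support of $P$, so a perturbation of $P$ can break the tie in any prescribed way.

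**Theorem 11** *Let $\ell$ be simple and $2k\ge3\dim\mathcal K+3$. Then the following are equivalent:*

*i) Some continuous property with values in $\mathbb R^k$ is $0$-sufficient.*

*ii) Some Lipschitz elicitable property with values in $\mathbb R^k$ is $0$-sufficient.*

*iii) The complex $\mathcal K$ embeds piecewise linearly in $\mathbb R^k$.*

In this range, requiring elicitability costs no additional dimension.

## 5. Examples

The lower bound in Theorem 4 is attained by the zero-one loss on $n$ classes. Its tie rank at the uniform distribution is $n-1$, and the first $n-1$ class probabilities are elicitable and sufficient.

For the other extreme, consider classification with a reject option (Chow, 1970). Here $Y=\{1,\dots,n\}$, predicting $i$ costs $\mathbf 1\{y\neq i\}$, and abstaining costs $1-\tau$. The next result completes the proof of Theorem 4.

**Proposition 12** *Let $\frac1{m+1}<\tau<\frac1m$ and $n\ge3m+2$. Then $\operatorname{loc}(\ell)=m$ and $\operatorname{cont}(\ell)=\operatorname{elic}(\ell)=2m$.*

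**Proof** An optimal class has probability at least $\tau$, so at most $m$ classes are optimal. On the other hand, $m$ classes tie with abstention at some $P\in\mathcal P^\circ$, and these $m+1$ loss vectors are affinely independent. Thus $\operatorname{loc}(\ell)=m$.

The vector $w_i=(P(i)-\tau)_+$ has at most $m$ non-zero entries and determines an optimal action. Among non-negative vectors it is elicited by $\frac12|w|^2-w_y+\tau\sum_iw_i$. The Vandermonde map $w\mapsto\sum_iw_i\,(i,i^2,\dots,i^{2m})$ is injective on $m$-sparse vectors. Hence $\operatorname{elic}(\ell)\le2m$.

The lower bound is a variant of the van Kampen–Flores argument (see Matoušek, 2003). The unit vectors $z\in\mathbb R^{2m+1}$ with sum zero form a sphere of dimension $2m-1$. Put
$$w(z):=\frac{(z-\operatorname{med}z)_+}{\|z-\operatorname{med}z\|_\infty},$$
where $\operatorname{med}z$ is the median entry. Then $w(z)$ and $w(-z)$ have disjoint supports of size at most $m$, and one of them has an entry equal to 1. Let $P_z$ equal $w(z)/m$ on the first $2m+1$ classes, and spread the remaining mass evenly over $m+1$ further classes.

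If $T$ is continuous and $k\le2m-1$, the Borsuk–Ulam theorem gives a $z$ with $T(P_z)=T(P_{-z})$. Abstention has regret at least $\frac1m-\tau$ at one of these two distributions. Every class has probability at most $\frac1{m+1}$ under one of them, and so has regret at least $\tau-\frac1{m+1}$ there. Thus $T$ is not $\delta$-sufficient when $\delta$ is below both numbers. ∎

## 6. Elicitation without Identification

We now show that Corollary 9 has no analogue for identifiable properties or convex losses.

Let $Y$ and $A$ be finite. A *convex surrogate of dimension $k$* is a non-negative scoring function that is convex in its report, which ranges over a convex subset of $\mathbb R^k$. It is *$\delta$-calibrated* if some link $\psi$ satisfies $\limsup_i\operatorname{reg}(\psi(t_i),P)\le\delta$ for every $P$ and every minimizing sequence $(t_i)$ of the surrogate $P$-risk. Calibrated surrogates in the sense of Ramaswamy and Agarwal (2016) are $0$-calibrated.

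Let $\operatorname{glob}_\delta(\ell)$ be the least $k$ for which $\ell$ has either a $\delta$-calibrated convex surrogate of dimension $k$, or a $\delta$-sufficient property that is identifiable with $k$ equations.

Our first example is the reject option with asymmetric costs. Abstaining has loss zero. Predicting class $i$ has loss $-f_i$, where
$$f_i(i)=1,\qquad f_i(j)=-c_{ij}<0\quad(j\ne i),\qquad c_{ij}c_{ji}>1. \tag{2}$$
For equal costs, Ramaswamy et al. (2018) found convex surrogates of dimension $\lceil\log_2n\rceil$.

**Theorem 13** *Every loss of the form (2) has a $0$-sufficient, Lipschitz, elicitable property with values in $\mathbb R^2$. If $k\ge1$ and $n>1024\,k^3\log_2(4en)$, then some loss of this form on $n$ classes has $\operatorname{glob}_0(\ell)>k$.*

**Corollary 14** *On a countable outcome space there is a Lipschitz property $T:\mathcal P\to\mathbb R^2$, elicited by a bounded scoring function, that is not a function of any property identifiable with finitely many equations.*

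Truncations such as $\max\{\mathbb E_PY,0\}$ also fail to be identifiable, but they are functions of identifiable properties. No such repair is possible here. Appending a non-constant expectation gives an example in $\mathbb R^3$ that is nowhere locally constant. So openness in Theorem 6 cannot be weakened to that condition.

Our second example is explicit, and the separation persists at constant regret. Let $Y$ be the set of one-dimensional subspaces of $\mathbb F_q^r$. The learner predicts a subspace $U$, and pays for missing the outcome and for the size of the prediction:
$$\ell(U,y):=\mathbf 1\{y\not\subset U\}+\sqrt{\dim U/r}. \tag{3}$$

**Theorem 15** *The loss (3) has a surrogate as in Theorem 10, with $\mathcal Q=\mathcal P$, in dimension $2r-1$. If $1\le j<r$ and $\eta:=1-\sqrt{j/r}-\delta>0$, then*
$$\operatorname{glob}_\delta(\ell)\ \ge\ \Big(\frac\eta2\Big)^{3/2}\Big(\frac{q^j-1}{q-1}\Big)^{1/2}-2 .$$

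For $r=3$, five outputs give an exactly calibrated surrogate, whereas a convex surrogate needs $\Omega(\sqrt q)$ outputs to reach regret $1/10$. For $q=2$, the corresponding numbers are $2r-1$ and $\Omega(2^{r/8})$, at regret $1/4$.

Our results concern dimension only. The constants in Theorem 10 can be large, and we make no claim about efficient optimization. We also leave open whether $\delta=0$ can be achieved in Corollary 9 in general.

## Appendix A. Proofs for Section 3

**Proof [Theorem 6]** Clearly *ii)* implies *i)*. Elicitability also implies *i)*, because risks are linear in $P$.

Assume *i)*, fix $t\in\Theta$ and put $C:=\{T=t\}$. The map $z\mapsto\{T=z\}$ on $\Theta$ has non-empty closed convex values in $L_\infty(\mu)$, and openness says that it is lower semicontinuous. By Michael (1956), such a map has a continuous selection through any prescribed point. Thus for every $Q\in C$ there is an $L_\infty$-continuous *section* $s:\Theta\to\mathcal P$ with $s(t)=Q$ and $T(s(z))=z$.

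*Step 1: $C$ meets $\mathcal P^\circ$.* Take a section $s$ and a closed ball $B\subset\Theta$ of radius $r$ around $t$. By compactness, for small $\varepsilon>0$ the map $g(z):=T((1-\varepsilon)s(z)+\varepsilon\mathbf 1)$ satisfies $|g(z)-z|\le r$ on $B$. Brouwer's theorem, applied to $z\mapsto t+z-g(z)$, gives a $z$ with $g(z)=t$. Fix $Q_0\in C\cap\mathcal P^\circ$.

*Step 2: segments in $C$ extend.* Let $Q,R\in C\cap\mathcal P^\circ$ and $\lambda>0$, and suppose that $P:=Q+\lambda(Q-R)\in\mathcal P^\circ$. We claim that $P\in C$. Take a section $s$ through $Q$ and define
$$H_\tau(z):=s(z)+\tau\,(s(z)-R),\qquad |z-t|=r,\quad 0\le\tau\le\lambda .$$
For small $r$ these functions are uniformly close to the segment $[Q,P]$, so they belong to $\mathcal P$. None of them lies in $C$, because $s(z)\notin C$ is a convex combination of $H_\tau(z)$ and $R$.

Hence $T\circ H_\tau$ is a homotopy in $\mathbb R^k\setminus\{t\}$ that starts at the inclusion of the sphere. If $T(P)\ne t$, then for small $r$ it ends in a ball around $T(P)$ that misses $t$. This is impossible, since the sphere is not null-homotopic in $\mathbb R^k\setminus\{t\}$.

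*Step 3: $C$ is cut out by $k$ linear equations.* Let $N$ be the set of $u\in L_\infty(\mu)$ with $Q_0\pm\varepsilon u\in C$ for some $\varepsilon>0$. It is a linear space, by convexity.

If $Q_0+u\in C$, then Step 2 with $Q=Q_0$ and $R=Q_0+u/2$ gives $u\in N$. Conversely, let $u\in N$ and $Q_0+u\in\mathcal P$. Step 2 with $R=Q_0-\varepsilon u$ gives $Q_0+\tau u\in C$ for $0<\tau<1$, and continuity gives the case $\tau=1$. Thus $C=\mathcal P\cap H$, where $H:=N\oplus\mathbb RQ_0$.

By the Borsuk–Ulam theorem, every $(k+1)$-dimensional space of bounded mean-zero functions contains arbitrarily small $u\neq0$ with $T(Q_0+u)=T(Q_0-u)$. For small $u$ this value lies in $\Theta$, so by *i)* it equals $T(Q_0)$. Hence $u\in N$. It follows that $H$ has codimension at most $k$ in $L_\infty(\mu)$.

*Step 4: the equations are bounded.* Let $\pi$ be the projection along $H$ onto a finite-dimensional complement $F$. Suppose that $\pi$ is not $L_1$-continuous. Passing to positive or negative parts and to a subsequence, we find $g_i\ge0$ with $\|g_i\|_1\to0$, $\|\pi g_i\|_\infty=1$ and $\pi g_i\to w\in F\setminus\{0\}$.

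For $0<\varepsilon<\operatorname{ess\,inf}Q_0$, the functions $Q_0+\varepsilon(g_i-\pi g_i)$ are positive and lie in $H$. Their normalizations therefore lie in $C$, and they converge in $L_1$ to the normalization of $Q_0-\varepsilon w$. By continuity this limit lies in $C\subset H$. So $w\in H$, a contradiction.

The coordinates of $\pi$ are thus represented by at most $k$ bounded functions. They form $V(t,\cdot)$. ∎

## Appendix B. An Abstract Embedding Theorem

Write $\langle h,x\rangle:=\int hx\,d\mu$ and $\mathcal O:=\{h\in L_\infty(\mu):\operatorname{ess\,inf}h>0\}$. For a set $D\subset L_1(\mu)$ and $x\in D$, put
$$N(x):=\{h\in L_\infty(\mu):x\text{ minimizes }\langle h,\cdot\rangle\text{ on }D\},\qquad X:=\{x\in D:N(x)\cap\mathcal O\ne\emptyset\}.$$
Throughout this appendix we make the following assumption.

**(L)** For every $h\in\mathcal O$ there are $\rho_h>0$ and a subspace $W_h\subset L_1(\mu)$ of dimension at most $m$ such that $h\in N(x)$, $u\perp W_h$ and $\|u\|_\infty\le\rho_h$ together imply $h+u\in N(x)$.

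We show that $X$ admits an injective bounded linear map into $\mathbb R^{2m+1}$. The obstacle is that $L_\infty(\mu)$ need not be separable, and the first lemma removes it.

Choose increasing finite $\sigma$-algebras whose conditional expectations $\mathbb E_j$ converge strongly to the identity on $L_1(\mu)$. Let $\mathcal F$ be the linear space of functions measurable with respect to one of them. Its closure $\overline{\mathcal F}$ in $L_\infty(\mu)$ is separable.

**Lemma 16** *For every $x\in X$, the set $N(x)\cap\mathcal O\cap\overline{\mathcal F}$ is non-empty.*

**Proof** Let $\Phi(h)$ be the $L_\infty$-distance from $h$ to $\mathcal F$. For small $\kappa>0$, the closed set
$$Z:=\{h\in N(x):\operatorname{ess\,inf}h\ge\kappa\,(1+\Phi(h))\}\subset\mathcal O$$
is non-empty. The variational principle of Ekeland (1974), applied to the continuous non-negative function $\Phi$ on the complete space $Z$, gives an $h\in Z$ with
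$$\Phi(h')\ge\Phi(h)-\tfrac14\|h'-h\|_\infty\qquad\text{for all }h'\in Z. \tag{4}$$

Suppose that $a:=\Phi(h)>0$. For large $j$ we have $\|\mathbb E_jh-h\|_\infty\le\frac52a$, because $\mathbb E_j$ is a contraction that eventually fixes any given element of $\mathcal F$. Moreover, for $w\in W_h$,
$$\langle\mathbb E_jh-h,w\rangle=\langle h,\mathbb E_jw-w\rangle\to0 .$$
The space $\mathcal F$ separates the points of $L_1(\mu)$, so it realizes every linear functional on $W_h$. Hence there are $s_j\in\mathcal F$ with $\|s_j\|_\infty\to0$ and $u_j:=\mathbb E_jh+s_j-h\perp W_h$.

Fix $j$ with $\|u_j\|_\infty\le3a$ and $\|s_j\|_\infty\le\kappa a$. For small $\tau>0$, assumption (L) shows that
$$h':=h+\tau u_j=(1-\tau)h+\tau(\mathbb E_jh+s_j)$$
lies in $N(x)$. It satisfies $\Phi(h')=(1-\tau)a$ and $\operatorname{ess\,inf}h'\ge\operatorname{ess\,inf}h-\tau\kappa a$, so $h'\in Z$. Since $\|h'-h\|_\infty\le3\tau a$, this contradicts (4). ∎

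Monotonicity estimates like (5) below are used in finite dimensions by Jia (2026). For related rectifiability results on convex functions, see Alberti (1994).

**Lemma 17** *The set $X\subset L_1(\mu)$ is a countable union of Lipschitz images of subsets of $\mathbb R^m$.*

**Proof** For $x\in X$ choose $h_x$ by Lemma 16, and let $W_x,\rho_x$ be the associated data in (L). Take $x,x'\in X$ and put $z:=x'-x$. Then $\langle h_{x'},z\rangle\le0$, while $\langle h_x-u,z\rangle\ge0$ for all $u\perp W_x$ with $\|u\|_\infty\le\rho_x$. Taking the supremum over $u$ and using Hahn–Banach, we obtain
$$\rho_x\operatorname{dist}_{L_1}(z,W_x)\ \le\ \langle h_x-h_{x'},z\rangle\ \le\ \|h_x-h_{x'}\|_\infty\|z\|_1 . \tag{5}$$

Put $\varepsilon:=1/(8m+8)$. Both $\overline{\mathcal F}$ and $L_1(\mu)$ are separable. We can therefore split $X$ into countably many pieces such that, on each piece:

- $\|h_x-h_{x'}\|_\infty\le\varepsilon\rho_x$ for all $x,x'$;
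- there is one subspace $W$ of dimension at most $m$ with $\operatorname{dist}(w,W)\le\varepsilon\|w\|_1$ for all $x$ and all $w\in W_x$.

On such a piece, (5) gives $\operatorname{dist}(z,W)\le3\varepsilon\|z\|_1$. By Auerbach's lemma there is a projection $\Pi$ onto $W$ of norm at most $m$. Then
$$\|z-\Pi z\|_1\le(m+1)\operatorname{dist}(z,W)\le\tfrac12\|z\|_1 .$$
So $\Pi$ has a 2-Lipschitz inverse on the piece. ∎

The last step is the standard argument for generic projections (see Hunt and Kaloshin, 1999).

**Theorem 18** *Some bounded linear map $M:L_1(\mu)\to\mathbb R^{2m+1}$ is injective on $X$.*

**Proof** Let $(\varphi_i)_{i\ge1}$ be a sequence in the unit ball of $L_\infty(\mu)$ that separates the points of $L_1(\mu)$. Let $\xi_i$ be independent and uniform on $[-1,1]^{2m+1}$, and put $Mx:=\sum_i2^{-i}\langle\varphi_i,x\rangle\xi_i$. Then $\|M\|\le\sqrt{2m+1}$.

By Lemma 17, $(X-X)\setminus\{0\}$ is a countable union of sets $Z$ with two features: $Z$ is a Lipschitz image of a bounded subset of $\mathbb R^{2m}$, and some $|\langle\varphi_i,\cdot\rangle|$ is bounded away from zero on $Z$.

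Cover $Z$ by $O(r^{-2m})$ balls of radius $r$ with centres in $Z$. If $M$ vanishes somewhere on $Z$, then $|Mz_0|\le r\sqrt{2m+1}$ at some centre $z_0$. Conditioning on all variables except $\xi_i$ shows that this has probability $O(r^{2m+1})$ for each centre. Letting $r\to0$, we see that almost surely $M$ has no zero on $Z$. ∎

## Appendix C. Proofs for Section 4

After an affine rescaling we may assume $0\le\ell\le1$. We extend $G$ to $L_\infty(\mu)$ by $G(h):=\min_a\langle h,\ell(a,\cdot)\rangle$. This function is concave, positively homogeneous, $L_1$-Lipschitz and weak* upper semicontinuous.

**Proof [Theorem 7]** Fix $P\in\mathcal P^\circ$, put $c:=\operatorname{ess\,inf}P$, and consider
$$K:=\Big\{u\in L_\infty(\mu):\ \textstyle\int u\,d\mu=0,\ \ \|u\|_\infty\le c,\ \ G(P+u)+G(P-u)\ge2G(P)\Big\}.$$
This set is convex, symmetric and weak* compact. If $u\in K$ and $a\in\operatorname{opt}(P)$, then the regrets of $a$ at $P+u$ and $P-u$ have a non-positive sum. So $a$ is optimal at both.

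Take any $(k+1)$-dimensional space of bounded mean-zero functions. For each $\delta>0$, the Borsuk–Ulam theorem gives a $u_\delta$ in this space with $\|u_\delta\|_\infty=c$ such that a $\delta$-sufficient property takes the same value at $P\pm u_\delta$. The linked action $a$ satisfies
$$2G(P)\le2\ell(a,P)\le G(P+u_\delta)+G(P-u_\delta)+2\delta .$$
A limit point of $u_\delta$ as $\delta\to0$ is a non-zero element of $K$. Hence $N:=\operatorname{span}K$ has codimension at most $k$ among the bounded mean-zero functions.

Let $B$ be the unit ball of a finite-dimensional complement of $N$ in $L_\infty(\mu)$. The set $K+B$ is closed, convex, symmetric and absorbing. By Baire's theorem it contains a closed ball around zero of some radius $\rho>0$. Since the sum is direct, every $u\in N$ with $\|u\|_\infty\le\rho$ belongs to $K$.

The Krein–Šmulian theorem now shows that $N$ is weak* closed. So is $N\oplus\mathbb RP$, which has codimension at most $k$. It is therefore the annihilator of the coordinates of some $V\in L_1(\mu;\mathbb R^k)$. If $Q\in\mathcal P$ satisfies $\mathbb E_QV=0$ and $\|Q-P\|_\infty\le\rho$, then $Q-P\in K$, as required. ∎

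**Proof [Theorem 8]** Let $D$ be the closed convex hull of $\{\ell(a,\cdot):a\in A\}$ in $L_2(\mu)$. It is weakly compact, its elements take values in $[0,1]$, and $G(h)=\min_{x\in D}\langle h,x\rangle$.

We first check (L). Given $h\in\mathcal O$, apply Definition 3 to its normalization, and let $W_h$ be spanned by the coordinates of $V$. For all sufficiently small $u\perp W_h$, one action is optimal for $h$ and for $h\pm u$. Thus $G(h+u)+G(h-u)=2G(h)$. Consequently every $x\in D$ that is optimal for $h$ is optimal for $h\pm u$. Let $X$ and $M$ be as in Appendix B.

Put $\eta:=\delta/2$ and define
$$x(P):=\operatorname*{arg\,min}_{x\in D}\ \langle P,x\rangle+\tfrac\eta2\|\mathbf 1+x\|_2^2,\qquad T(P):=Mx(P).$$
The minimizer exists and is unique. Its first-order condition reads
$$P+\eta\,(\mathbf 1+x(P))\in N(x(P)). \tag{6}$$
The left side lies in $\mathcal O$, so $x(P)\in X$ for every $P\in\mathcal P$. Adding the first-order inequalities for $P$ and $Q$ gives
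$$\eta\|x(P)-x(Q)\|_2^2\le\langle P-Q,\,x(Q)-x(P)\rangle\le\|P-Q\|_1 .$$
Thus $T$ is $\frac12$-Hölder.

By Theorem 18, each $t\in\operatorname{im}T$ has a unique preimage $x_t\in X$. Choose a $[0,1]$-valued version of it. Then $S(t,y):=x_t(y)+\frac\eta2\|\mathbf 1+x_t\|_2^2$ is bounded and non-negative, and it elicits $T$.

It remains to construct the link. The points of $D$ that are optimal for all $h\in N(x_t)$ form a non-empty weakly compact face of $D$. By the Krein–Milman theorem this face contains an extreme point of $D$. By Milman's converse, that point has the form $\ell(a,\cdot)$. Put $\psi(t):=a$. By (6), the action $\psi(T(P))$ is optimal for a function within $L_1$-distance $2\eta$ of $P$. Its regret at $P$ is therefore at most $2\eta=\delta$. ∎

**Proof [Theorem 10]** For a probability vector $\lambda$ on $A$, put
$$S_0(\lambda,y):=\sum_a\lambda_a\ell(a,y)+\tfrac\eta2|\lambda|^2 .$$
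The $P$-risk has the unique minimizer
$$\lambda_a(P)=\big(\theta-\ell(a,P)\big)_+/\eta, \tag{7}$$
where $\theta$ normalizes the sum. This map is continuous and piecewise affine in $P$, and it is supported on actions with regret at most $\eta$.

If $B\subset A$ is contained in no $\operatorname{opt}(P)$ with $P\in\mathcal Q$, then $\min_{P\in\mathcal Q}\max_{a\in B}\operatorname{reg}(a,P)>0$ by compactness. Choose $\eta\in(0,1]$ below all these numbers. Then every support of $\lambda(P)$ with $P\in\mathcal Q$ lies in some $\operatorname{opt}(Q)$ with $Q\in\mathcal Q$.

For a fixed support $B$, the vector (7) is an affine function of the differences $\ell(a,P)-\ell(b,P)$ with $a,b\in B$. These linear forms span a space of dimension at most $m$. So $\Lambda:=\lambda(\mathcal Q)$ is a finite union of polytopes of dimension at most $m$, and $\Lambda-\Lambda$ lies in finitely many linear spaces of dimension at most $2m+1$. A generic linear map $M$ into $\mathbb R^{2m+1}$ is injective on each of them, and hence bi-Lipschitz on $\Lambda$.

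Put $T:=M\lambda$. The functions $S_0(M^{-1}t,y)$ on $M\Lambda$ are $L$-Lipschitz for some $L$. Extend them to $L$-Lipschitz functions on $\mathbb R^{2m+1}$, and add $(L+1)\operatorname{dist}(t,M\Lambda)$ to obtain $S$.

*i).* If $t\notin M\Lambda$, moving towards a nearest point $\bar t\in M\Lambda$ strictly decreases every $S(\cdot,y)$. So $S\ge0$, all local minimizers lie in $M\Lambda$, and $T(P)$ is the unique global one.

Now let $t=T(Q)\ne T(P)$, and put $P_s:=(1-s)Q+sP$. The continuous path $T(P_s)$ contains points $t'\neq t$ arbitrarily close to $t$. For such a point $t'=T(P_s)$ we have $S(t',P_s)<S(t,P_s)$ and $S(t',Q)>S(t,Q)$. It follows that $S(t',P)<S(t,P)$, so $t$ is not a local minimizer.

*ii).* Let $a=\psi(t)$ index a largest coordinate of $\bar\lambda:=M^{-1}\bar t$, and let $b\in\operatorname{opt}(P)$. By (7),
$$\lambda_b(P)-\lambda_a(P)\ge\min\big\{\operatorname{reg}(a,P)/\eta,\ 1/|A|\big\}\ge\operatorname{reg}(a,P)/|A| .$$
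Since $\bar\lambda_a\ge\bar\lambda_b$, strong convexity gives
$$S(t,P)-S(T(P),P)\ge\tfrac\eta2|\bar\lambda-\lambda(P)|^2\ge\frac{\eta\operatorname{reg}(a,P)^2}{4|A|^2}.\qquad∎$$

**Proof [Theorem 11]** *iii) ⇒ ii).* With $\mathcal Q=\mathcal P$ and $\eta$ as above, the map (7) is Lipschitz, elicitable and $0$-sufficient. Its values lie in the geometric realization of $\mathcal K$. Compose it with the embedding.

*ii) ⇒ i)* is immediate.

*i) ⇒ iii).* For $\sigma\in\mathcal K$ choose $P_\sigma$ with $\operatorname{opt}(P_\sigma)=\sigma$. Let $s$ map the barycentre of $\sigma$ to $P_\sigma$, and extend it affinely over the barycentric subdivision.

A point of $\sigma$ is sent to a mixture, with positive weights, of $P_{\sigma_0},\dots,P_{\sigma_j}$ for some chain $\sigma_0\subset\dots\subset\sigma_j\subset\sigma$. The optimal set of this mixture is $\sigma_0$. Hence $\psi\circ T\circ s$ maps each simplex to its own vertices, and $f:=T\circ s$ sends disjoint simplices to disjoint sets.

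The formula $(x,x')\mapsto(f(x)-f(x'))/|f(x)-f(x')|$ thus defines an antipodally equivariant map from the deleted product $\bigcup_{\sigma\cap\tau=\emptyset}\sigma\times\tau$ to the sphere $S^{k-1}$. By the Haefliger–Weber theorem (Weber, 1967), a finite complex admitting such a map embeds piecewise linearly in $\mathbb R^k$, provided $2k\ge3\dim\mathcal K+3$. ∎

## Appendix D. Proofs for Section 6

The next lemma is a version of the flat condition of Finocchiaro et al. (2021). We include a proof that also covers unattained infima. Let $P_0$ be the uniform distribution on $Y$.

**Lemma 19** *If $\operatorname{glob}_\delta(\ell)\le k$, then there are an action $a$ and a $V:Y\to\mathbb R^k$ with $\mathbb E_{P_0}V=0$ such that $\operatorname{reg}(a,P)\le\delta$ whenever $\mathbb E_PV=0$.*

**Proof** For an identifiable property, use the level set of $P_0$. For a convex surrogate $S$, Fenchel duality (Rockafellar, 1970, Theorem 16.4) gives vectors $V(y)$ with sum zero such that
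$$\inf_t\sum_yS(t,y)=\sum_yc_y,\qquad c_y:=\inf_t\big(S(t,y)-V(y)\cdot t\big).$$
Along a minimizing sequence $(t_i)$ for $P_0$, each non-negative gap $S(t_i,y)-V(y)\cdot t_i-c_y$ tends to zero. The same sequence is therefore minimizing for every $P$ with $\mathbb E_PV=0$. Pass to a subsequence on which the link is constant. ∎

**Proof [Theorem 13]** By (2), at most one of the numbers $\mathbb E_Pf_i$ is positive. Choose distinct unit vectors $e_i\in\mathbb R^2$, and put
$$T(P):=\sum_i(\mathbb E_Pf_i)_+\,e_i,\qquad S(se_i,y):=\tfrac12s^2-sf_i(y)\quad(s\ge0). \tag{8}$$
Then $T$ is Lipschitz and is elicited by $S$. It is optimal to abstain if $T(P)=0$, and otherwise to predict the class on whose ray $T(P)$ lies.

For the lower bound, put $L:=16k$ and take a tournament on $Y$. Let $c_{ij}:=2L$ if $(i,j)$ is an arc, and $c_{ij}:=1/L$ otherwise. We choose the tournament by counting sign patterns, as in Alon et al. (1985).

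For an $n\times n$ matrix $\Gamma$, let $E(\Gamma):=\{(i,j):\Gamma_{ij}<-1/L\}$. Warren (1968) showed that $p\ge v$ polynomials of degree at most $d$ in $v$ variables have at most $(4edp/v)^v$ strict sign patterns. The entries of a matrix of rank at most $k$ are quadratic in $2nk$ variables. Shrinking $\Gamma$ slightly removes entries equal to $-1/L$ and preserves $E(\Gamma)$. So these matrices produce at most $2^s$ sets $E(\Gamma)$, where $s:=2nk\log_2(4en)$.

A given set $E$ consists of arcs of a uniformly random tournament with probability at most $2^{-|E|}$. We can therefore fix a tournament in which every such $E(\Gamma)$ consisting of arcs has at most $s$ elements.

Suppose that $\operatorname{glob}_0(\ell)\le k$. Abstention is the only optimal action at $P_0$. So Lemma 19 gives a $V$ such that $\mathbb E_PV=0$ implies $\mathbb E_Pf_i\le0$ for all $i$. By linear programming duality, each $f_i$ is dominated by a linear combination of the coordinates of $V$. Let $\Gamma$ have these combinations as its rows. It has rank at most $k$, zero row sums, diagonal entries at least 1, and all entries at least $-2L$. Moreover, $E(\Gamma)$ consists of arcs. Hence
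$$\sum_{i,j}|\Gamma_{ij}|\le2\,(n^2/L+2Ls).$$

At least $n/2$ rows thus have $\ell_1$-norm at most $4(n/L+2Ls/n)$. The principal submatrix on these rows has trace at least $n/2$. It has at most $k$ non-zero eigenvalues, each bounded in modulus by that norm. Therefore
$$\frac n2\le4k\Big(\frac nL+\frac{2Ls}n\Big)=\frac n4+256\,k^3\log_2(4en),$$
which contradicts the assumption on $n$. ∎

**Proof [Corollary 14]** For each $k$, take an instance $Y_k$ from Theorem 13. Let $Y$ be their disjoint union, with any $\mu$ of full support, and put $c_{ij}:=2$ between different blocks. Divide each $f_i$ by its supremum norm, and define $T$ and $S$ by (8).

Again at most one term is non-zero. Thus $|T(P)-T(Q)|\le2\|P-Q\|_1$, and the bounded function $S$ elicits $T$. If $T$ were a function of a property identifiable with $k$ equations, the restriction of that property to distributions on $Y_k$ would be $0$-sufficient for the $k$-th instance. This contradicts Theorem 13. ∎

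**Proof [Theorem 15]** Let $U,U'$ be subspaces, neither containing the other. The dimension formula and the strict concavity of the square root give
$$\ell(U\cap U',y)+\ell(U+U',y)<\ell(U,y)+\ell(U',y)\qquad\text{for all }y .$$
This is the usual uncrossing argument of submodular minimization. It shows that $\operatorname{opt}(P)$ is always a chain. The two trivial subspaces have the same loss, so a chain contains at most $r$ distinct loss vectors. Hence $\operatorname{rk}\le r-1$, and Theorem 10 applies.

For the lower bound, let $k:=\operatorname{glob}_\delta(\ell)$, and take $V$ and the action $U_0$ from Lemma 19. We view subspaces as subsets of $Y$. Consider the distributions with $\mathbb E_PV=0$ and $P(U_0)=P_0(U_0)$. They satisfy $\ell(U_0,P)=\ell(U_0,P_0)\ge1$, because $P_0(U_0)\le\dim U_0/r$. Since $U_0$ has regret at most $\delta$, they also satisfy $P(U)\le1-\eta$ for every $j$-dimensional $U$.

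By linear programming duality, the span of $\mathbf 1$, $\mathbf 1_{U_0}$ and the coordinates of $V$ contains functions $g_U$ with
$$g_U\ge\mathbf 1_U,\qquad\mathbb E_{P_0}g_U\le1-\eta .$$

Let $U$ be a uniformly random $j$-dimensional subspace. It has $s:=(q^j-1)/(q-1)$ points. Let $p_U$ be the $P_0$-density of the uniform distribution on $U$, so that $\mathbb E_Up_U=\mathbf 1$. By Markov's inequality, the set $Y':=\{y:\mathbb E_Ug_U(y)\le2/\eta\}$ has $P_0(Y')\ge1-\eta/2$. With inner products in $L_2(P_0)$, we obtain
$$\mathbb E_U\langle g_U\mathbf 1_{Y'},\,p_U-\mathbf 1\rangle\ \ge\ P_0(Y')-(1-\eta)\ \ge\ \eta/2 . \tag{9}$$

Define operators from $L_2(P_0)$ to the square-integrable functions of $U$ by
$$B_1f(U):=\langle g_U\mathbf 1_{Y'},f\rangle,\qquad B_2f(U):=\langle p_U-\mathbf 1,f\rangle .$$
The operator $B_1$ has rank at most $k+2$, and Schur's test gives $\|B_1\|\le\sqrt{2/\eta}$. All pairs of distinct points are equally likely to lie in $U$. So the average of $f$ over $U$ has the same variance as the average over a sample of size $s$ drawn without replacement. This gives $\|B_2\|\le s^{-1/2}$.

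The left side of (9) equals $\operatorname{tr}(B_2^*B_1)$, which is at most $(k+2)\sqrt{2/\eta}\,s^{-1/2}$. Rearranging proves the bound. ∎
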